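# Stochastic approximations of differential inclusions with lookahead: sharp step size conditions for almost sure boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lyapunov conditions for boundedness of a stochastic approximation of a differential inclusion are usually stated for selections that cannot see future noise. We determine how much foresight they tolerate. The noise is i.i.d., the squared updates are bounded pointwise by a Lyapunov function with Lipschitz gradient, the step sizes $h_k$ are nonincreasing, and the $k$-th iterate may depend on the next $L_k$ samples, with $L_k$ nondecreasing. We treat noise terms that are Hölder continuous in the state in mean square, with any exponent, and noise terms with randomly located jumps. For each class, we find a summability condition that is necessary and sufficient for all systems in the class to have almost surely bounded solutions. With jumps and unlimited lookahead, the condition is $\sum h_k^{3/2}(\log(1/h_k))^{3/4}<\infty$.

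*Keywords:* Differential inclusions, stochastic approximation, causality, Lyapunov methods, chaining.

## 1. INTRODUCTION

This paper studies a stochastic approximation of a differential inclusion in which the selection from the set-valued right-hand side is made with some knowledge of the noise to come. Such knowledge is available when samples are drawn in advance into a buffer, or when the set models a disturbance that has access to upcoming data.

Teel et al. (2025) prove almost sure boundedness when the step sizes are square summable and a Lyapunov function with Lipschitz gradient bounds the second moment of the update. Their solutions are adapted to the noise by definition. We ask what replaces square summability when the $k$-th iterate may also depend on the next $L_k\ge1$ samples.

We answer this for i.i.d. noise and monotone $h_k$ and $L_k$, with the second moment bound strengthened to a pointwise bound. The condition is

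$$\sum_{k=0}^\infty h_{k+1}\,\psi(h_{k+1},\ell_k)<\infty,\qquad \ell_k:=\min\{L_k,1/h_{k+1}\},\tag{1}$$

where $\psi$ is determined by the way the noise term depends on the state:

| Type | Dependence on the state | $\psi(h,\ell)$ |
|---|---|---|
| $H_\theta$, $\frac12<\theta\le1$ | $\theta$-Hölder in mean square | $h^\theta\ell^{\theta-1/2}$ |
| $H_{1/2}$ | $\frac12$-Hölder in mean square | $h^{1/2}(1+\log\ell)^{3/4}$ |
| $H_\theta$, $0<\theta<\frac12$ | $\theta$-Hölder in mean square | $h^\theta$ |
| $J$ | Lipschitz in mean, jumps allowed | $h\ell$ if $\ell\le h^{-1/2}$; otherwise $h^{1/2}(1+\log(\ell h^{1/2}))^{3/4}$ |

Theorem 1 shows that (1) guarantees almost sure boundedness. Theorem 2 shows that, whenever (1) fails, some planar system of the same type has a solution that diverges with high probability, although its mean inclusion has a global attractor.

For example, let $h_k=k^{-\alpha}$ with $1/2<\alpha\le2/3$, and $L_k=\lceil(k+1)^\beta\rceil$ with $\beta\geq0$. Boundedness is guaranteed for type $H_1$ exactly when $\beta<4\alpha-2$, and for type $J$ exactly when $\beta<2\alpha-1$. For type $H_{1/2}$, the guarantee is lost with one step of lookahead.

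Earlier boundedness criteria include those of Ramaswamy and Bhatnagar (2017), Vidyasagar (2023), and Paul et al. (2026). Nguyen et al. (2026) match step size exponents to moments of the noise. These works use martingale difference noise, and lookahead destroys that property. The pathwise analysis of Laruelle and Pagès (2012) uses a Lyapunov condition imposed for each value of the noise, whereas ours holds only in the mean. Causality is known to matter for robustness of stochastic difference inclusions (Grammatico et al., 2013), and an anticipating initial condition can make a stochastic flow explode (Li and Scheutzow, 2011). We know of no earlier step size criterion in terms of lookahead.

Our proofs borrow several ideas. Comparing the state with an earlier iterate is a standard device for Markovian noise; see Srikant and Ying (2019). Used alone, it gives the sufficient condition $\sum h_k^{1+\theta}L_k^\theta<\infty$ for type $H_\theta$. To reach (1), we add the adaptive truncation of Ossiander (1987), in the generic chaining form of Talagrand (2021), and a square function estimate of the kind used by Jones (1990). The exponent $3/4$ is the one found for planar matchings by Shor (1986), Rhee and Talagrand (1988), and Leighton and Shor (1989). Our lower bound adapts Shor's construction by successive small changes of slope, and uses the form of Lindeberg's method in Chatterjee (2005).

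## 2. A STOCHASTIC DIFFERENCE INCLUSION WITH LOOKAHEAD

We study the recursion

$$x_{k+1}-x_k\in h_{k+1}\widehat F(x_k,y_{k+1}),\qquad k\ge0,\tag{2}$$

where $\widehat F:\mathbb R^n\times Y\rightrightarrows\mathbb R^n$ is Borel measurable with nonempty compact values, and $Y$ is a Borel subset of a Euclidean space. The variables $y,y_1,y_2,\dots$ are i.i.d. Let $\mathcal F_k$ be generated by $y_1,\dots,y_k$, and $\mathcal F_\infty$ by all the $y_k$. Throughout, the step sizes are deterministic and satisfy

$$1\ge h_1\ge h_2\ge\dots>0,\qquad\sum_k h_k=\infty,\qquad S:=\sum_k h_k^2<\infty.\tag{3}$$

Put $\tau_k:=h_1+\dots+h_k$.

A *lookahead* is a deterministic nondecreasing sequence $L=\{L_k\}_{k\ge0}$ in $\{1,2,\dots,\infty\}$. A random sequence is *$L$-adapted* if its $k$-th term is $\mathcal F_{k+L_k}$-measurable. An *$L$-solution* is an $L$-adapted sequence that satisfies (2) almost surely.

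Write $\sigma(D,v):=\sup_{f\in D}\langle f,v\rangle$. The mean inclusion is $\dot x\in F(x)$, where $F(x)$ is the compact convex set with support function $\mathbb E\,\sigma(\widehat F(x,y),\cdot)$. This is well defined under Assumption 1 below. The noise term is represented by

$$s(x,v,y):=\sigma(\widehat F(x,y),v)-\sigma(F(x),v).$$

A family of nonnegative random variables $o(\delta)$ is of *type $H_\theta$* with constant $K$ if $\mathbb E\,o(\delta)^2\le K\delta^{2\theta}$. It is of *type $J$* with constant $K$ if $\mathbb E\,o(\delta)\le K\delta$. From now on, one type is fixed, and $\psi$ is the corresponding function in the table. The suprema over balls that appear below are universally measurable. The letters $C,c$ denote positive constants that may change from line to line.

The function $\psi$ is nondecreasing in $\ell$, changes by a bounded factor when either argument is doubled, and satisfies

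$$\sum_{i\ge0}(i+1)^2\,\psi(2^{-i},2^i)<\infty.\tag{4}$$

For integers $0\le j\le i$, define the *epoch*

$$E_{ij}:=\{k:\ 2^{-i-1}<h_{k+1}\le2^{-i},\ \ 2^j\le\ell_k<2^{j+1}\}.$$

By monotonicity, the epochs are finite intervals of integers that partition $\mathbb Z_{\ge0}$. On $E_{ij}$ we have $L_k\ge2^j$. If $j<i$, we also have $L_k<2^{j+1}$.

The following maximal inequality, proved in Section 4, takes the place of the lemma of Robbins and Siegmund (1971).

**Proposition 1.** Suppose (1) holds. Let $g:\mathbb R^n\times Y\to[-K,K]$ be Borel. Suppose that, for each $z$, $\mathbb E\,g(z,y)=0$ and the family

$$\operatorname{osc}(z,\delta,y):=\sup_{|z'-z|\le\delta}|g(z',y)-g(z,y)|,\qquad\delta>0,$$

is of the given type with constant $K$. Then every $L$-adapted sequence $\{z_k\}_{k\ge k_0}$ with $|z_{k_0}|\le1$ and $|z_{k+1}-z_k|\le h_{k+1}$ satisfies

$$\mathbb E\sup_{N\ge k_0}\Big|\sum_{k=k_0}^Nh_{k+1}g(z_k,y_{k+1})\Big|\le\Theta(k_0).$$

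Here $\Theta(k_0)\to0$ as $k_0\to\infty$, and $\Theta$ depends only on $n$, $K$, the type, the step sizes, and $L$.

## 3. LYAPUNOV CONDITIONS FOR ALMOST SURE BOUNDEDNESS

**Assumption 1.** There are a number $\Delta\ge1$ and a $C^1$ function $V:\mathbb R^n\to[1,\infty)$, with globally Lipschitz gradient and bounded sublevel sets, such that

$$V(x)\ge\Delta\ \Longrightarrow\ \sigma(F(x),\nabla V(x))\le0,\tag{5a}$$

$$|f|^2\le V(x)\qquad\forall x,\ \forall y,\ \forall f\in\widehat F(x,y).\tag{5b}$$

□

This implies Assumption 1 of Teel et al. (2025). By their Theorem 1, adapted solutions are therefore almost surely bounded.

**Assumption 2.** There is $K$ such that, for each $x$, the family

$$\omega(x,\delta,y):=V(x)^{-1/2}\sup\Big\{|s(x',v,y)-s(x,v,y)|:\ |v|\le1,\ |x'-x|\le\delta\sqrt{V(x)}\Big\},$$

indexed by $0<\delta\le1$, is of the given type with constant $K$. □

Assumption 2 restricts only the noise term. If $\widehat F(x,y)=F_0(x)+G(x,y)$, then $F_0$ needs no continuity. Type $H_\theta$ holds if $G(\cdot,y)$ is $\theta$-Hölder in the Hausdorff distance with a square integrable constant. Type $J$ holds, for instance, if $G(x,y)=\operatorname{Sgn}(\langle a,x\rangle-y)\,b$ and $y$ has a bounded density. Here $\operatorname{Sgn}$ is the sign function with $\operatorname{Sgn}(0)=[-1,1]$.

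**Theorem 1.** If (1), (3), and Assumptions 1–2 hold, then every $L$-solution is almost surely bounded.

**Proof.** Since $V\geq0$ and $\nabla V$ is Lipschitz, $|\nabla V|^2\le CV$. Hence $\sqrt V$ is Lipschitz. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[4,\infty)$. For $R\ge\Delta$, put $W:=\chi(V/R)$.

The gradient $\nabla W$ vanishes outside $\{R\le V\le4R\}$, is bounded by $C/\sqrt R$, and is Lipschitz with constant $C/R$. No constant in this proof depends on $R$. Define

$$g(z,y):=s(x,\nabla W(x),y),\qquad x=2\sqrt R\,z.$$

This function has mean zero, and is bounded by (5b).

We estimate its oscillation. Let $\delta$ be smaller than a suitable constant. If the ball of radius $2\sqrt R\,\delta$ about $x$ misses $\{R\le V\le4R\}$, the oscillation is zero. Otherwise $R/4\le V\le9R$ on that ball. The function $s(x,\cdot,y)$ is positively homogeneous and $2\sqrt{V(x)}$-Lipschitz, so

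$$\operatorname{osc}(z,\delta,y)\le C\big(\omega(x,4\delta,y)+\delta\big).$$

For larger $\delta$, use the boundedness of $g$. Thus Proposition 1 applies, with one function $\Theta$ for all $R$.

By (5a), $\sigma(F(x),\nabla W(x))\le0$ for all $x$. Taylor's inequality and (5b) then give, whenever $V(x_k)<4R$,

$$W(x_{k+1})\le W(x_k)+h_{k+1}\,g\big(x_k/(2\sqrt R),y_{k+1}\big)+Ch_{k+1}^2.\tag{6}$$

Fix $k_0$, and let $B$ be the event that $V(x_{k_0})\le R$ and $|x_{k_0}|\le\sqrt R$. Let $\nu$ be the first $k\ge k_0$ with $V(x_k)\ge4R$. Define

$$z_k:=\mathbf 1_B\,x_{\min\{k,\nu\}}/(2\sqrt R),\qquad k\ge k_0.$$

This sequence is $L$-adapted, because $k+L_k$ is nondecreasing. It satisfies the bounds required in Proposition 1.

On $B\cap\{\nu<\infty\}$, the value of $W$ rises from $0$ to $1$. Summing (6) and taking expectations yields

$$\mathbb P(B,\ \nu<\infty)\le\Theta(k_0)+C\sum_{k>k_0}h_k^2.$$

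The solution is bounded on $\{\nu=\infty\}$, and $\mathbb P(B)\to1$ as $R\to\infty$. Letting $R\to\infty$ and then $k_0\to\infty$ finishes the proof. ■

## 4. A MAXIMAL INEQUALITY FOR ANTICIPATING SEQUENCES

Over a window of consecutive steps, we bound the noise sum uniformly over all paths that the sequence could follow. This requires a chaining inequality and an economical description of Lipschitz paths.

### 4.1 Chaining

The next lemma is Ossiander's bracketing inequality, in the form needed here. We include the proof because the summands are not identically distributed.

**Lemma 1.** Let $f_k^t$, for $0\le k<M$ and $t\in\mathcal T$, be bounded measurable functions of $y_{k+1}$ with mean zero. Suppose $f_k^{t_0}=0$ for some $t_0$ and all $k$. Let $\mathcal P_0=\{\mathcal T\},\mathcal P_1,\dots,\mathcal P_d$ be successively finer partitions with $\log|\mathcal P_i|\le H2^i$, where $H\ge1$.

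For each cell $A$, let $D_k^A$ be a bounded measurable function of $y_{k+1}$ with $|f_k^t-f_k^{t'}|\le D_k^A$ for all $t,t'\in A$. Put

$$r(A)^2:=\sum_k\mathbb E(D_k^A)^2,\qquad e(A):=\sum_k\mathbb ED_k^A.$$

Then $\sup_t|\sum_kf_k^t|$ is dominated by a random variable with expectation at most

$$C\sup_t\Big[\sum_{i<d}\sqrt{H2^i}\;r(A_i(t))+e(A_d(t))\Big],$$

where $A_i(t)$ is the cell of $\mathcal P_i$ containing $t$ and $C$ is universal.

**Proof.** We may assume that $r(A)>0$ and, by taking minima, that $D_k^A$ decreases under refinement. Choose a representative in each cell, with $t_0$ representing $\mathcal T$.

Fix $t$ and suppress $k$. Let $f^i,D^i,r_i$ correspond to $A_i(t)$ and its representative. Put $H_i:=H2^i$ and $a_i:=r_i/\sqrt{H_i}$. Let $\nu$ be the least $i<d$ with $D^i>a_i$, and let $\nu=d$ if there is none. Then

$$f^t=\sum_{i=1}^d(f^i-f^{i-1})\mathbf 1_{\nu\ge i}+\sum_{i=0}^d(f^t-f^i)\mathbf 1_{\nu=i}.\tag{7}$$

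Since $\mathbb Ef^t=0$, we may center every term in (7).

For $i\ge1$, the functions $(f^i-f^{i-1})\mathbf 1_{\nu\ge i}$ and $D^i\mathbf 1_{\nu=i}$ depend on $t$ only through $A_i(t)$. Both are bounded in modulus by $\min\{D^{i-1},a_{i-1}\}$. Let $u\ge1$. By Bernstein's inequality, the centered sum over $k$ of either function exceeds $Cu\sqrt{H_{i-1}}\,r_{i-1}$ in modulus with probability at most $2e^{-2uH_i}$.

A union bound over cells and levels gives a random variable $U$ with $\mathbb EU\le C$ such that all these centered sums are bounded by $U\sqrt{H_{i-1}}\,r_{i-1}$. This controls the first part of (7).

The centered sum over $k$ of $(f^t-f^i)\mathbf 1_{\nu=i}$ is at most, in modulus,

$$\sum_k\big(D^i\mathbf 1_{\nu=i}-\mathbb E[D^i\mathbf 1_{\nu=i}]\big)+2\sum_k\mathbb E[D^i\mathbf 1_{\nu=i}].$$

For $i\ge1$, the first sum has just been bounded. For $i=0$, it does not depend on $t$ and has mean zero. The last sum of expectations is at most $r_i^2/a_i=\sqrt{H_i}\,r_i$ if $i<d$, and at most $e(A_d(t))$ if $i=d$. ■

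### 4.2 Coding Lipschitz paths

Let $\Gamma$ be the set of $1$-Lipschitz maps $\gamma:[0,1]\to\mathbb R^n$ with $|\gamma(0)|\le1$.

**Lemma 2.** To each $\gamma\in\Gamma$ and each dyadic interval $I\subset[0,1]$, one can assign an affine map $a_I$ and a number $\rho_I>0$ such that:

1. $|\gamma-a_I|\le\rho_I$ on $I$;
2. as $\gamma$ varies, the collection $\{(a_I,\rho_I):|I|\ge2^{-j}\}$ takes at most $\exp(C2^j)$ values;
3. the numbers $b_j:=\big(\sum_{|I|=2^{-j}}\rho_I^2/|I|\big)^{1/2}$ satisfy $\sum_jb_j^2\le C$.

The constant $C$ depends only on $n$.

**Proof.** Let $e_I$ be the maximal distance on $I$ between $\gamma$ and its chord over $I$. Let $c_I$ be the difference between $\gamma$ and this chord at the midpoint. Bessel's inequality for $\dot\gamma$ in the Haar system gives $4\sum_I|c_I|^2/|I|\le1$. Successive dyadic interpolation gives

$$e_I\le\sum_{m\ge0}\max\{|c_{I'}|:I'\subset I,\ |I'|=2^{-m}|I|\}.$$

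By Cauchy–Schwarz, $e_I^2\le C\sum_{I'\subset I}(|I|/|I'|)^{1/2}|c_{I'}|^2$. Dividing by $|I|$ and summing yields

$$\sum_Ie_I^2/|I|\le C.\tag{8}$$

Start with $a_{[0,1]}=0$ and $\rho_{[0,1]}=2$. Suppose that item 1 holds on $P$, and let $I$ be a half of $P$. Then $e_I\le2\rho_P$. Put $\rho_I:=\rho_P/4$ if $e_I\le\rho_P/8$, and $\rho_I:=4\rho_P$ otherwise. In both cases,

$$2e_I\le\rho_I\le\max\{\rho_P/4,\ 32e_I\}.$$

At each endpoint of $I$, choose the value of $a_I$ within $\rho_P/8$ of $\gamma$. Take it from a fixed $\frac18$-net of the unit ball, scaled by $\rho_P$ and centered at the value of $a_P$. Then $|\gamma-a_I|\le e_I+\rho_P/8\le\rho_I$ on $I$.

Each interval involves a bounded number of choices, which proves item 2. Finally,

$$b_j^2\le\tfrac14b_{j-1}^2+C\sum_{|I|=2^{-j}}e_I^2/|I|,$$

so item 3 follows from (8). ■

### 4.3 Windows

**Lemma 3.** Let $g$ be as in Proposition 1. Let $M\ge1$ and $1/h\ge1$ be powers of two, and put $T:=Mh$. Fix $x\in\mathbb R^n$, $c_0\ge1$, and weights $w_k\in[0,h]$. Let $\mathcal T$ consist of the pairs $(z,N)$ with $N\in\{0,\dots,M\}$ and $z=(z_0,\dots,z_M)$ satisfying

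$$|z_0-x|\le c_0Te^T,\qquad|z_{k+1}-z_k|\le h.$$

Then

$$\sup_{(z,N)\in\mathcal T}\Big|\sum_{k<N}w_k\big(g(z_k,y_{k+1})-g(x,y_{k+1})\big)\Big|$$

is dominated by a random variable with expectation at most $CT\psi(h,\min\{M,1/h\})$. The constant depends only on $n$, $K$, $c_0$, and the type.

**Proof.** For type $H_\theta$, put $\theta':=\theta$. For type $J$, put $\theta:=1/2$ and $\theta':=1$. Since $g$ is bounded, in every case

$$\mathbb E\operatorname{osc}(z,\delta,y)^2\le C\min\{\delta,1\}^{2\theta},\qquad\mathbb E\operatorname{osc}(z,\delta,y)\le C\min\{\delta,1\}^{\theta'}.$$

Let $\delta_i:=2^{-i}\min\{T,1\}$ and $\ell:=\delta_0/h=\min\{M,1/h\}$. Let $d\ge0$ be the least integer with $\delta_d\le h$ for type $H_\theta$, or with $\delta_d\le\sqrt h$ for type $J$. In both cases $\delta_d\ge h$. Define $j(i)$ by $2^{-j(i)}=\delta_i/T$.

Cover the possible values of $z_0$ by $\exp(C(1+T))$ balls of radius $T$. Assign to $z$ a center $\xi$ with $|z_0-\xi|\le T$. Linear interpolation then gives $z_k=\xi+T\gamma(k/M)$ with $\gamma\in\Gamma$.

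For $i\ge1$, a cell of $\mathcal P_i$ is specified by $\xi$, by the pairs $(a_I,\rho_I)$ with $|I|\ge2^{-j(i)}$, and by $\lfloor4^iN/M\rfloor$. Lemma 2 gives $\log|\mathcal P_i|\le H2^i$ with $H=CT/\delta_0$.

We apply Lemma 1 to $f_k^{(z,N)}:=w_k\mathbf 1_{k<N}(g(z_k,y_{k+1})-g(x,y_{k+1}))$. For the cell $\mathcal T$, take

$$D_k:=2h\operatorname{osc}\big(x,(c_0+1)Te^T,y_{k+1}\big).$$

In a cell of level $i\ge1$, use the same bound for the indices $k$ at which $\mathbf 1_{k<N}$ is not determined. There are at most $4^{-i}M$ of them. For the other indices, take

$$D_k:=2h\operatorname{osc}\big(\xi+Ta_I(k/M),\,T\rho_I,\,y_{k+1}\big),$$

where $I$ is the half-open dyadic interval of length $2^{-j(i)}$ containing $k/M$.

These intervals contain equally many points $k/M$. The average of $(T\rho_I)^2$ over $k$ is therefore $\delta_i^2b_{j(i)}^2$. By Jensen's inequality,

$$r(A_i)^2\le CTh\big[(\delta_ib_{j(i)})^{2\theta}+4^{-i}\delta_0^{2\theta}\big],\qquad e(A_i)\le CT\delta_i^{\theta'},$$

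where the first term in brackets is omitted for $i=0$. Since $H2^i=CT/\delta_i$, the bound of Lemma 1 is at most $CT$ times the supremum over $\gamma$ of

$$\sqrt h\sum_{1\le i<d}\delta_i^{\theta-1/2}b_{j(i)}^\theta+\mathbf 1_{d\ge1}\sqrt h\,\delta_0^{\theta-1/2}+\delta_d^{\theta'}.\tag{9}$$

The numbers $b_j$ are bounded. Summing a geometric series bounds (9) by $Ch^\theta\ell^{\theta-1/2}$ if $\theta>1/2$, and by $Ch^\theta$ if $\theta<1/2$.

If $\theta=1/2$, Hölder's inequality and item 3 of Lemma 2 give

$$\sum_{1\le i<d}b_{j(i)}^{1/2}\le Cd^{3/4}.$$

For type $H_{1/2}$, we have $d=\log_2\ell$. For type $J$, either $\ell\le h^{-1/2}$, in which case $d=0$ and (9) equals $h\ell$, or $1\le d\le1+\log_2(\ell\sqrt h)$. In all cases, (9) is at most $C\psi(h,\ell)$. ■

**Proof (of Proposition 1).** Intersect the epochs with $[k_0,\infty)$. For an epoch $E_{ij}$, put $h:=2^{-i}$, and let $T_i$ be the power of two in $[i+2,2i+4)$.

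Cut the epoch into consecutive windows. The first is *long*, with $M=2^iT_i$ steps. The others are long if $j=i$, and *short*, with $M=2^j$ steps, if $j<i$. An incomplete last window is padded with zero weights and a constant path.

To a window starting at index $a$, we attach an $\mathcal F_a$-measurable anchor $x$ that takes countably many values.

For a long window, take $x=0$. Since $\tau_ah_{a+1}\le S$,

$$|z_a|\le1+\tau_a\le1+2^{i+1}S\le(1+S)T_ie^{T_i}.$$

For a short window, put $a':=a-2^{j+1}$. This index lies in the same epoch, and $a'+L_{a'}<a$. Hence $z_{a'}$ is $\mathcal F_a$-measurable. Let $x$ be obtained by rounding $z_{a'}$ to $h\mathbb Z^n$. Then $|z_a-x|\le(2+\sqrt n)Mh$.

Within each window, write

$$h_{k+1}g(z_k,y_{k+1})=h_{k+1}g(x,y_{k+1})+h_{k+1}\big(g(z_k,y_{k+1})-g(x,y_{k+1})\big).$$

The first terms are martingale differences. By Doob's inequality, their partial sums have expected supremum at most $2K(\sum_{k>k_0}h_k^2)^{1/2}$.

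For the second terms, condition on the anchor, which is independent of the samples in the window, and apply Lemma 3. The windows in $E_{ij}$ contribute at most

$$C|E_{ij}|\,2^{-i}\psi(2^{-i},2^j)+CT_i\,\psi(2^{-i},2^i).$$

Summed over the epochs, the first expression is at most a constant times the tail of (1). There are at most $i+1$ epochs for each $i$, so the second sums to at most a constant times a tail of (4). Both tails vanish as $k_0\to\infty$. ■

## 5. NECESSITY OF THE STEP SIZE CONDITION

**Theorem 2.** Fix a type, step sizes satisfying (3), and a lookahead $L$ for which (1) fails. Then there is a system (2) on $\mathbb R^2$, with $y$ uniform on $[-1,1]$, such that:

1. $\widehat F$ is bounded, has convex values, and has closed graph in $x$;
2. Assumptions 1–2 hold, and the mean inclusion has a compact, globally asymptotically stable set;
3. for each $\epsilon>0$, some $L$-solution with a deterministic initial condition satisfies $|x_k|\to\infty$ with probability at least $1-\epsilon$.

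In the example, one coordinate $p$ is steered by the selection. The other accumulates a bounded, mean zero noise $u(p,y)$. Let $\Phi_m(y)$, $m\ge0$, be independent and uniform on $[0,2\pi]$, and let $\operatorname{sat}$ be the projection onto $[-1,1]$. Define

$$u(p,y):=\begin{cases}\operatorname{sgn}(y)\operatorname{sgn}(p)\min\{|p|,1\}^\theta&\text{for }H_\theta,\ \theta\ne1/2,\\[2pt]\sum_{m\ge0}2^{-m/2}\sin(2^mp+\Phi_m(y))&\text{for }H_{1/2},\\[2pt]\operatorname{sgn}(p-y)-\operatorname{sat}(p)&\text{for }J.\end{cases}$$

In the first two cases, $u(\cdot,y)$ is $\theta$-Hölder uniformly in $y$. In the last two,

$$c|p-p'|\le\mathbb E\big(u(p,y)-u(p',y)\big)^2\le C|p-p'|\qquad\text{for }|p|,|p'|\le\tfrac12.\tag{10}$$

Indeed, for $H_{1/2}$ the expectation equals $\sum_m2^{1-m}\sin^2(2^{m-1}(p-p'))$. For $J$ it equals $|p-p'|(2-|p-p'|)$.

**Lemma 4.** Let $M\ge2$ be a power of two, let $\eta>0$ satisfy $T:=M\eta\le1$, and let $w_k\in[\eta,2\eta]$. There is a finite set $\Pi$ of sequences $p=(p_0,\dots,p_M)$, with $p_0=p_M=0$ and $|p_{k+1}-p_k|\le\eta$, such that

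$$Z:=\max_{p\in\Pi}X_p,\qquad X_p:=\sum_{k<M}w_k\big(u(p_k,y_{k+1})-u(0,y_{k+1})\big),$$

satisfies $\mathbb EZ\ge cT\psi(\eta,M)$. The constant depends only on the type.

**Proof.** All such sequences satisfy $|p_k|\le T/2\leq1/2$.

For $\theta<1/2$, let $\Pi$ consist of the sequences equal to $0$ at even indices and to $\pm\eta$ at odd indices. Then $Z\ge(M/2)\eta^{1+\theta}$ almost surely.

In the other cases, first take $\Pi=\{0,p\}$ with $p_k=\eta\min\{k,M-k\}$. Then $\mathbb EZ=\frac12\mathbb E|X_p|$. If $X_p$ has variance $v$ and summands bounded by $B$, then $\mathbb EX_p^4\le3v^2+B^2v$. Hölder's inequality gives

$$\mathbb E|X_p|\ge v\,(3v+B^2)^{-1/2}.$$

For type $H_\theta$ with $\theta\ge1/2$, we have $v\ge c\eta^2MT^{2\theta}$ and $B\le C\eta T^\theta$. Thus $\mathbb EZ\ge cT\eta^\theta M^{\theta-1/2}$, which settles $\theta>1/2$. For type $J$, we have $v\ge c\eta^2MT$ and $B\le C\eta$. Thus $\mathbb EZ\ge cT^2(1+MT)^{-1/2}$.

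Put $N:=M$ for type $H_{1/2}$, and $N:=MT\le M$ for type $J$. The preceding bounds prove the lemma when $N$ is at most any fixed constant. It remains to show, for large $N$, that

$$\mathbb EZ\ge c\lambda(\log N)^{3/4},\qquad\lambda:=\eta\sqrt{MT}=T\sqrt\eta.\tag{11}$$

*The paths.* Let $D:=\lfloor\frac19\log_8N\rfloor$ and $a:=1/(4\sqrt D)$. Consider the $8$-adic intervals $I\subset[0,1]$ of lengths $1,8^{-1},\dots,8^{1-D}$. Let $t_I$ be the tent function $\operatorname{dist}(\cdot,\mathbb R\setminus I)$.

For an array $\kappa=(\kappa_I)$, call $I$ *active* if the slope on $I$ of $a\sum_{I'\supsetneq I}\kappa_{I'}t_{I'}$ has modulus at most $1-a$. Call $\kappa$ *admissible* if $\kappa_I=\pm1$ on active intervals and $\kappa_I=0$ on the others.

For admissible $\kappa$, the function $\gamma_\kappa:=a\sum_I\kappa_It_I$ is $1$-Lipschitz and vanishes at $0$ and $1$. Let $\Pi$ consist of the sequences $p_k=T\gamma_\kappa(k/M)$, and write $X_\kappa$ for $X_p$. Then

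$$\log(2|\Pi|)\le Q:=8^D\le N^{1/9}.$$

For admissible $\kappa$ and $\kappa'$, let $\mathcal I$ be the set of maximal intervals on which the arrays differ. Each $I\in\mathcal I$ is active for both, and $\kappa_I=-\kappa_I'$. On the middle half of $I$,

$$|\gamma_\kappa-\gamma_{\kappa'}|\ge a|I|/2-a|I|/7\ge a|I|/4,$$

where the subtracted term bounds the finer tents. This middle half contains at least $M|I|/2$ points $k/M$. By (10),

$$\mathbb E(X_\kappa-X_{\kappa'})^2\ge ca\lambda^2\sum_{I\in\mathcal I}|I|^2.\tag{12}$$

*A Gaussian lower bound.* Take independent standard Gaussian variables $\zeta_{I,\kappa[I]}$, indexed by $I$ and by the list $\kappa[I]:=(\kappa_{I'})_{I'\supsetneq I}$. Put

$$G'_\kappa:=\sum_I|I|\,\kappa_I\,\zeta_{I,\kappa[I]}.$$

Only intervals contained in a member of $\mathcal I$ contribute to $G'_\kappa-G'_{\kappa'}$. Therefore

$$\mathbb E(G'_\kappa-G'_{\kappa'})^2\le8\sum_{I\in\mathcal I}|I|^2.$$

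Proceed from coarse intervals to fine ones, choosing $\kappa_I=\operatorname{sgn}\zeta_{I,\kappa[I]}$ whenever $I$ is active. Along nested intervals, the slope is then a stopped symmetric random walk with steps $\pm a$. By Kolmogorov's inequality, a given interval is inactive with probability at most $Da^2/(1-a)^2\le1/9$. Hence $\mathbb E\max_\kappa G'_\kappa\ge cD$.

Let $G$ be a centered Gaussian vector with the covariance of $X$. The Sudakov–Fernique inequality says that increasing all increment variances of a centered Gaussian vector cannot decrease its expected maximum. With (12), it gives

$$\mathbb E\max G\ge c\sqrt a\,\lambda D\ge c\lambda D^{3/4}.\tag{13}$$

*Comparison with $X$.* Write $X=\sum_k\xi_k$ as a sum of independent vectors, one for each sample. Write $G=\sum_k\widetilde\xi_k$ with independent centered Gaussian vectors having the same covariances.

We have $\mathbb E\|\xi_k\|_\infty^3\le C\eta^3T^{3/2}$ for type $H_{1/2}$, and $\mathbb E\|\xi_k\|_\infty^3\le C\eta^3T$ for type $J$. By (10), $\mathbb E\|\widetilde\xi_k\|_\infty^3\le C\eta^3T^{3/2}Q^{3/2}$. In both cases,

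$$\sum_k\big(\mathbb E\|\xi_k\|_\infty^3+\mathbb E\|\widetilde\xi_k\|_\infty^3\big)\le C\lambda^3N^{-1/2}Q^{3/2}.$$

The function $\beta^{-1}\log\sum_{p\in\Pi}e^{\beta x_p}$ differs from $\max_px_p$ by at most $Q/\beta$. Its third derivative in a direction $v$ is bounded by $8\beta^2\|v\|_\infty^3$. Replace the $\xi_k$ by the $\widetilde\xi_k$ one at a time. The Taylor terms of orders one and two have equal expectations, so

$$|\mathbb E\max X-\mathbb E\max G|\le Q/\beta+C\beta^2\lambda^3N^{-1/2}Q^{3/2}.$$

For $\beta=N^{1/6}/\lambda$, this is at most $C\lambda$. Together with (13), it proves (11) for large $N$. ■

**Proof (of Theorem 2).** For the epoch $E_{ij}$, put $\eta:=2^{-i-1}$ and $M:=\max\{2,2^j\}$. Place $\lfloor|E_{ij}|/M\rfloor$ disjoint windows of $M$ consecutive steps in it. On each window, let $p_k$ follow a maximizer from Lemma 4, with weights $h_{k+1}$ and a fixed rule for ties. Put $p_k:=0$ elsewhere. Then $|p_k|\le1/2$ and $|p_{k+1}-p_k|\le h_{k+1}$.

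The sequence $p$ is $L$-adapted. Indeed, it is zero at the endpoints of a window starting at $a$. For $a<k<a+M$, it is $\mathcal F_{a+M}$-measurable, and $k+L_k\ge a+1+2^j\ge a+M$.

Let $\Psi_k$ be the sum of $\mathbb EZ$ over the windows completed by time $k$. The steps outside all windows make a finite contribution to the series in (1), by (4). Since that series diverges, Lemma 4 gives $\Psi_k\uparrow\infty$.

The variables $Z$ from different windows are independent. Changing one sample changes $Z$ by at most $C\eta$, so the Efron–Stein inequality gives $\operatorname{Var}Z\le CM\eta^2$. These variances are summable by (3). Thus $\sum(Z-\mathbb EZ)$ converges almost surely, and so does $\sum h_{k+1}u(0,y_{k+1})$.

An unfinished window contributes at most a constant. Hence there is an almost surely finite random variable $\Xi$ such that

$$\sum_{m<k}h_{m+1}u(p_m,y_{m+1})\ge\Psi_k-\Xi\qquad\forall k\geq0.\tag{14}$$

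Choose a bounded, continuous, odd function $\varepsilon$, positive on $(0,\infty)$ and nonincreasing on $[1,\infty)$, such that

$$\sum_kh_{k+1}\,\varepsilon(1+\Psi_k)\le1.\tag{15}$$

It suffices to require $\varepsilon(1+m)\sum_{k:\Psi_k<m+1}h_{k+1}\le2^{-m-1}$ for each integer $m\ge0$.

Put $\phi(p):=\operatorname{sgn}(p)\min\{(|p|-1)_+,2\}$. Let $U(p,y):=\{u(p,y)\}$, except that $\operatorname{sgn}$ is replaced by $\operatorname{Sgn}$ for type $J$. Define

$$\widehat F((p,q),y):=\big([-1,1]-\phi(p)\big)\times\big(U(p,y)-\varepsilon(q)\big).$$

Item 1 is immediate. The mean map is $F(p,q)=([-1,1]-\phi(p))\times\{-\varepsilon(q)\}$. Assumption 1 holds with

$$V(p,q):=C\big(1+(|p|-2)_+^2+q^2\big)$$

for large $C$. Moreover, $\sigma(F,\nabla V)<0$ outside $[-2,2]\times\{0\}$, so this set is globally asymptotically stable.

The noise term is $s(x,v,y)=\sigma(U(p,y),v_2)$. For $|v|\le1$, its oscillation on a ball of radius $r$ is at most $Cr^\theta$ for type $H_\theta$. For type $J$, it is at most $2\cdot\mathbf 1_{|p-y|\le r}+r$. Since $V\ge1$, Assumption 2 follows.

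Finally, fix $q_0$ and let

$$q_{k+1}:=q_k+h_{k+1}\big(u(p_k,y_{k+1})-\varepsilon(q_k)\big).$$

Then $(p_k,q_k)$ is an $L$-solution. On the event $\{\Xi\le q_0-2\}$, induction using (14) and (15) gives $q_k\ge1+\Psi_k$ for all $k$. The probability of this event tends to one as $q_0\to\infty$. ■

The necessity in Theorem 2 concerns the guarantee for a whole class. A particular system, such as one with a stronger inward drift, may tolerate more lookahead.

## 6. CONVERGENCE PROPERTIES WITH LOOKAHEAD

Once a solution is bounded, lookahead does not enlarge the family of limit sets allowed by chain transitivity. This follows from a standard averaging argument and the following result of Benaïm et al. (2005, Theorems 4.1 and 4.3); see also Goebel and Teel (2026).

Let $F$ have closed graph, nonempty compact convex values, and linear growth. Let $x(\cdot)$ be a bounded, uniformly continuous curve. If every locally uniform limit of $x(t_m+\cdot)$, with $t_m\to\infty$, solves $\dot x\in F(x)$, then the limit set of $x(\cdot)$ is internally chain transitive.

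**Proposition 2.** Suppose that (3) and Assumptions 1–2 hold, and that $F$ has closed graph. Then, outside one null set, every bounded sequence satisfying (2) has an internally chain transitive limit set.

**Proof.** Linear growth of $F$ follows from (5b). For each open ball $B$ with rational center and radius, and each rational vector $v$, put

$$s_{B,v}(y):=\sup_{x\in B}s(x,v,y).$$

These functions are bounded. Outside one null set, all the series $\sum_kh_{k+1}(s_{B,v}(y_{k+1})-\mathbb Es_{B,v})$ converge.

Fix such a sample path and a bounded sequence satisfying (2). Its linear interpolation at the times $\tau_k$ is Lipschitz. Let $z$ be a locally uniform limit of shifts of this interpolation by times tending to infinity. If $z([t,t'])\subset B$, summing (2) and passing to the limit gives

$$\langle v,z(t')-z(t)\rangle\le(t'-t)\Big(\sup_{x\in B}\sigma(F(x),v)+\mathbb Es_{B,v}\Big).$$

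At a point $t$ of differentiability, let $t'\downarrow t$ and then shrink $B$ to $z(t)$. The closed graph of $F$ controls the first term, and Assumption 2 makes the second vanish. Thus $\langle v,\dot z(t)\rangle\le\sigma(F(z(t)),v)$ for all rational $v$. Hence $\dot z(t)\in F(z(t))$, and the quoted result applies. ■

An internally chain transitive set is compact and weakly invariant. It therefore lies in the global attractor, when one exists, and consists of chain recurrent points of that attractor. Combining Theorem 1 with Proposition 2 gives the counterpart, with lookahead, of Corollary 1 in Teel et al. (2025).

**Corollary 1.** Suppose that the hypotheses of Theorem 1 hold, $F$ has closed graph, and the mean inclusion has a compact global attractor. Then every $L$-solution converges almost surely to the chain recurrent part of that attractor. For each type, this guarantee fails whenever (1) fails.

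## REFERENCES

Benaïm, M., Hofbauer, J., and Sorin, S. (2005). Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 44(1), 328–348.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Goebel, R.K. and Teel, A.R. (2026). Chain transitivity in generalized hybrid dynamics with application to simulation and stochastic approximation of hybrid systems. arXiv:2604.08807.

Grammatico, S., Subbaraman, A., and Teel, A.R. (2013). Discrete-time stochastic control systems: A continuous Lyapunov function implies robustness to strictly causal perturbations. *Automatica*, 49(10), 2939–2952.

Jones, P.W. (1990). Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 102, 1–15.

Laruelle, S. and Pagès, G. (2012). Stochastic approximation with averaging innovation applied to finance. *Monte Carlo Methods Appl.*, 18(1), 1–51.

Leighton, T. and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9, 161–187.

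Li, X.M. and Scheutzow, M. (2011). Lack of strong completeness for stochastic flows. *Ann. Probab.*, 39(4), 1407–1421.

Nguyen, H.H., Nguyen, Q., Nguyen, A.D., and Maguluri, S.T. (2026). Almost sure convergence of nonlinear stochastic approximation: An interplay of noise and step size. arXiv:2602.10580.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.*, 15(3), 897–919.

Paul, A.K., Shenoy, K., and Mahindrakar, A.D. (2026). Stochastic recursive inclusions under biased perturbations: An input-to-state stability perspective. arXiv:2601.11462.

Ramaswamy, A. and Bhatnagar, S. (2017). A generalization of the Borkar-Meyn theorem for stochastic recursive inclusions. *Math. Oper. Res.*, 42(3), 648–661.

Rhee, W.T. and Talagrand, M. (1988). Exact bounds for the stochastic upward matching problem. *Trans. Amer. Math. Soc.*, 307, 109–125.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for nonnegative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257. Academic Press.

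Shor, P.W. (1986). The average-case analysis of some on-line algorithms for bin packing. *Combinatorica*, 6, 179–200.

Srikant, R. and Ying, L. (2019). Finite-time error bounds for linear stochastic approximation and TD learning. In *Conference on Learning Theory*, 2803–2830.

Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd edition. Springer.

Teel, A.R., Goebel, R., and Sanfelice, R.G. (2025). Stochastic approximations of differential inclusions: almost sure boundedness and asymptotic convergence.

Vidyasagar, M. (2023). Convergence of stochastic approximation via martingale and converse Lyapunov methods. *Math. Control Signals Syst.*, 35, 351–374.
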